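# The Regulatory Network Seen in Aggregated Gene Expression Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk measurement reports expression levels summed over many cells, and summation can destroy the conditional independence relations on which network inference relies. This paper determines which network is seen instead when the sums are followed over time. We consider $n\ge2$ independent cells with the same kinetics. Each gene is produced at a positive basal rate plus an arbitrary nonnegative function of the other genes, and decays at a first-order rate. Feedback is allowed, but direct self-regulation is not. All summed counts are observed exactly in continuous time, and the initial counts of different genes are independent.

We construct an explicit graph, the same for every $n$, that contains the Granger causality graph of the sums. We prove that the two graphs are equal whenever the basal rates avoid the zero set of a nonzero polynomial. The regulation functions need not be generic. A gene with an affine production rate keeps its true regulators. Any other gene acquires a whole region of the network as regulators. If every regulation is nonlinear, then for almost all basal rates the aggregated graph records only the connected components and which genes are unregulated.

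## 1 Introduction

Many methods for learning gene regulatory networks read edges from conditional dependencies among expression levels. Time series are attractive for this purpose because they can accommodate feedback. One draws an edge from gene $l$ to gene $j$ when the past of $l$ helps to predict $j$, given the past of all other genes (Granger 1969). Dynamic Bayesian networks rest on a similar idea (Zou and Conzen 2005).

Regulation, however, takes place inside cells, while bulk data are sums over cells. Chu et al. (2003) showed that conditional independence need not survive summation, and gave two linearity conditions under which it does. Chu (2004) asked for general conditions under which it fails. Judging a theory for an arbitrary number of cells to be possibly out of reach, he studied the limit of infinitely many cells. These results warn that the inferred network may be wrong, but they do not say what it is.

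We answer this question for continuously observed birth–death networks with first-order decay, positive basal rates and no direct self-regulation. The answer covers any number of genes and any number $n\ge2$ of identical cells. It is a graph $G^*$ that depends only on the true edges and on which of them are nonlinear. If the genes start independently, no edge outside $G^*$ appears. Our main theorem is the converse: for arbitrary fixed regulation functions and almost all basal rates, every edge of $G^*$ appears. False edges can reverse true ones, and can join genes that are connected by no directed path.

Section 2 describes the model. Section 3 defines the aggregated graph and reviews earlier work. Section 4 states the results, and section 5 discusses their consequences and limits. The proofs are in the appendix.

## 2 Regulatory network of a single cell

The state of a cell is a vector $z\in\mathbb N^d$ of molecule counts. A molecule of gene $k$ is produced at rate
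$$\lambda_k(z)=\beta_k+f_k(z),$$
and one is lost at rate $\gamma_kz_k$. Here $\beta_k,\gamma_k>0$, and $f_k\ge0$ is any function that does not depend on $z_k$. We assume that this Markov chain does not explode, as is the case when the $f_k$ grow at most linearly. A "gene" may be any molecular species, so a transcript that is regulated by its own protein forms a permitted cycle of length two.

Write $\Delta_mf(z)=f(z+e_m)-f(z)$. The *regulators* and the *nonlinear regulators* of $k$ are
$$I_k=\{m:\Delta_mf_k\not\equiv0\},\qquad N_k=\{m:\Delta_m\Delta_cf_k\not\equiv0\text{ for some }c\},$$
where $c=m$ is allowed. The regulatory graph has an edge $m\to k$ for each $m\in I_k$. We have
$$f_k(z)=h_k(z)+\sum_{m\in I_k\setminus N_k}\mu_{km}z_m,\tag{1}$$
where $h_k$ depends only on the genes in $N_k$ and each $\mu_{km}\ne0$. Gene $k$ is *affine* if $N_k$ is empty, and *nonlinear* otherwise.

## 3 Granger causality under aggregation

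Let $Z^1,\dots,Z^n$ be cells that evolve independently with these rates, and let $S=\sum_iZ^i$. Given the history of $S$, gene $j$ is produced with intensity
$$\Lambda_j(t)=E\Big[\sum_i\lambda_j(Z^i(t))\ \Big|\ S(u),\,0\le u\le t\Big].$$
Its decay intensity $\gamma_jS_j(t)$ involves no other gene.

**Aggregated graph:** *For $l\ne j$, the graph $G_n$ has an edge $l\to j$ unless, for almost every $t$, $\Lambda_j(t)$ is almost surely a function of the paths of the $S_k$, $k\ne l$, up to time $t$.*

This is the local independence graph of Schweder (1970) and Didelez (2008), the continuous-time form of Granger causality. For $n=1$ it is the regulatory graph.

Earlier work on aggregation concerns conditional independence among finitely many summed variables. Besides the linear cases of Chu et al. (2003), Danks and Glymour (2001) studied binary networks. Fan et al. (2024) gave an integral condition for three-variable chains and forks, and showed that partial linearity suffices. Luo et al. (2026) gave a condition in terms of a conditional covariance, and proved that preserving the functional form of an additive noise model forces it to be affine. None of these identifies the false edges of a general network.

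The source of false edges is easy to describe. If $j$ is nonlinear, its total production rate depends on how its regulators are divided among the cells. This division is hidden, and any gene that carries information about it helps to predict $j$. Our upper bound follows the familiar treatment of hidden variables by confounded components (Tian and Pearl 2002) and by marginalized local independence graphs (Mogensen and Hansen 2020).

The difficulty is to prove that the possible edges do occur. The usual argument for generic faithfulness (Meek 1995) varies the mechanisms freely. Here all cells share the same mechanisms, the functions $f_k$ are fixed, and only one number per gene may vary.

## 4 The graph of the summed expression levels

**Definition 1.** *A gene is* sensitive *if it belongs to some $N_k$ or has a directed path to such a gene. Join each sensitive gene to all of its regulators, and join any two members of the same $N_k$. The resulting connected components of the set of sensitive genes are the* blocks.

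*A nonlinear gene $k$* observes *the block that contains $N_k$. The* region *$C^+$ of a block $C$ consists of $C$, its observers, and all regulators of its observers.*

*In the graph $G^*$, an affine gene $j$ has parents $I_j$, and an observer $j$ of $C$ has parents $C^+\setminus\{j\}$.*

**Theorem 1.** *Suppose the initial vectors $(Z_k^1(0),\dots,Z_k^n(0))$, $k=1,\dots,d$, are independent. Then every edge of $G_n$ is an edge of $G^*$.*

For the converse we need some lemmas about short histories. From now on $n\ge2$, $p=1/n$, $q=1-p$ and $\theta_k=1/\beta_k$.

A *word* is a feasible finite sequence of letters $k^+$ and $k^-$, denoting a production and a decay of gene $k$. Under the *reference law*, every molecule is placed in an independent, uniformly chosen cell, and $k^-$ removes a uniformly chosen molecule of gene $k$. Below, $E$ refers to this law.

The *weight* $W$ of a word is the product, over its letters $k^+$, of $1+\theta_kf_k(z)$, where $z$ is the content of the receiving cell. Multiplying the reference law by $W$ and normalizing gives the *weighted law*. For a word $w$ that starts from empty cells, put $M(w)=EW$. This is a polynomial in $\theta$.

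**Lemma 1.** *Let $l\ne j$. Suppose two words $w,w'$ start from empty cells and become equal when the letters of gene $l$ are deleted. If $M(wj^+)M(w')\ne M(w'j^+)M(w)$, then $l\to j$ in $G_n$.*

We shall carry information from $l$ to $j$ in a single bit, namely whether two molecules share a cell. A state has *type* $ab$ if it consists of exactly two molecules, of genes $a$ and $b$, where $a=b$ is allowed. A measure on such states that is symmetric in the cells is given by two masses, for "same cell" and "different cells". A word that turns type $\tau$ into type $\tau'$ therefore acts as a $2\times2$ matrix. Up to a nonzero constant, its determinant is
$$D=E[W]\,E[WBB']-E[WB]\,E[WB'].\tag{2}$$
Here $B=\mathbf 1\{\text{same cell}\}-p$ for the initial pair, which has the reference law, and $B'$ is the same quantity for the final pair.

Write $\tau\Rightarrow\tau'$ if $D$ is a nonzero polynomial for some word. This relation is transitive.

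It is convenient to add an artificial letter. A *probe* of $k$ may be used when no molecule of $k$ is present. It multiplies the weight by $1+tv_k$, where $v_k=p\sum_ih_k(z^i)$ and $t$ is a new indeterminate for each probe.

**Lemma 2.** *Allowing probes does not change the relation $\Rightarrow$.*

Call the type $ab$ *admissible* for $k$ if $a,b\in N_k$ and either $a=b$ or $\Delta_a\Delta_bf_k\not\equiv0$.

**Lemma 3.** *If $\tau$ and $\tau'$ are admissible for $k$, then $\tau\Rightarrow\tau'$. The word can be chosen to use only genes in $N_k$ and probes of $k$, with $D\not\equiv0$ at $\theta=0$.*

**Lemma 4.** *If $m\in I_k$, then $mm\Rightarrow kk$. The word can be chosen to use only $k$, its regulators and probes of $k$, with $D\not\equiv0$ when $\theta_c=0$ for all $c\ne k$.*

**Lemma 5.** *If $m\in I_k$ and $k$ is sensitive, then $kk\Rightarrow mm$.*

Thus the bit can move sideways, downstream and upstream, and so throughout a block. This leads to the main theorem.

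**Theorem 2.** *Fix $n\ge2$ and functions $f_1,\dots,f_d$ as in section 2. There is a nonzero polynomial $P$ such that, whenever $P(\beta_1,\dots,\beta_d)\ne0$, every edge of $G^*$ is an edge of $G_n$, for any decay rates and any initial distribution. If in addition the genes start independently, as in Theorem 1, then $G_n=G^*$.*

A countable union of null sets is null. Hence almost every $\beta$ works for all $n\ge2$ at once.

**Corollary 1.** *If the genes start independently, then for almost all $\beta$ and all $n\ge2$, $G_n$ is the regulatory graph if and only if $C^+=I_j\cup\{j\}$ for every block $C$ and every observer $j$ of $C$.*

**Corollary 2.** *Suppose the genes start independently and $N_k=I_k$ for every $k$. Then for almost all $\beta$ and all $n\ge2$, the parents in $G_n$ of each regulated gene are all other genes in its connected component of the regulatory graph, with directions ignored. Unregulated genes have no parents.*

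For Corollary 2, note that the sensitive genes are now those that regulate something. Any other gene is a sink, and its regulators are joined to one another. Each component with an edge therefore contains a single block, whose region is the whole component.

## 5 What can be learned from aggregated time series

The following examples assume an independent start and basal rates outside the exceptional set.

| Network in each cell | False edges in $G_n$ |
|---|---|
| $1\to2$ nonlinear, $2\to3$ linear | none |
| $1\to2$ linear, $2\to3$ nonlinear | $1\to3$ |
| $1\to2$ and $2\to3$ nonlinear | $1\to3$, $3\to2$ |
| $1\to2$ and $1\to3$ nonlinear, $4\to2$ linear | $2\to3$, $3\to2$, $4\to3$ |

Saturating responses, such as Hill functions, are nonlinear in every regulator. For a connected network built from them, Corollary 2 says that the aggregated graph retains nothing of the wiring except which genes are unregulated. This already happens with two cells, perfect measurements and unlimited data.

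The loss belongs to the graph, since the law of $S$ still determines the rates when $n$ is known. To see this, let $w$ be a word of productions from empty cells, and let $Q(w)$ be the product of the single-cell rates along it. The product of the limiting intensities in the proof of Lemma 1 is $\sum\prod_iQ(w_i)$, summed over all divisions of $w$ into subwords $w_1,\dots,w_n$. This is $nQ(w)$ plus terms involving shorter words. Induction determines $Q$, and hence every rate, as a ratio $Q(wk^+)/Q(w)$.

Theorem 2 concerns exact dependence. It gives no lower bound on the strength of a false edge, and the histories used in its proof are rare when $n$ is large. It does not cover direct self-regulation, unmeasured species, or noisy or discretely sampled data. We also do not know whether exceptional basal rates actually exist.

## 6 Appendix: Proofs

### Proof of Theorem 1

If $j$ is affine, then $\Lambda_j=n\lambda_j(0)+\sum_m\mu_{jm}S_m$, which involves only $I_j$.

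Now let $j$ observe $C$. Record the cell-level counts of the sensitive genes, and only the sums of the other genes. Regulators of sensitive genes are sensitive, so by (1) this record is a Markov chain. The density of its path on $[0,t]$ is a product $\prod_k\Phi_k$. The factor $\Phi_k$ contains the initial probability for gene $k$, the rates of its jumps, and the exponential of minus its integrated jump rate.

If $k\in C$, then $\Phi_k$ involves only paths of genes in $C$. If $k\notin C$ observes $C$, then $k$ is not sensitive, and $\Phi_k$ involves only cell-level paths in $C$ and the summed paths of $k$ and $I_k$. All other factors involve $C$ only through its sums.

Given the path of $S$, the conditional law of the cell-level paths of $C$ is therefore proportional to the product of the first two kinds of factors. It depends only on the summed paths of $C^+$. By (1), so does $\Lambda_j(t)$. □

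### Proof of Lemma 1

Fix $t>0$ and a possible initial sum, and let $w_0$ be a word of decays that empties the cells. The history $w_0w$ has positive density for every increasing choice of jump times in $(0,t)$. On this history, $\Lambda_j(t)$ is a ratio of finite sums over cell-level paths, and is continuous in the jump times.

Let the jump times of $w$ tend to $t$. The factors belonging to $w_0$ and to the wait in the empty state cancel from the ratio, and the other waiting factors tend to 1. Hence
$$\Lambda_j(t)\longrightarrow n\beta_jM(wj^+)/M(w).$$

Suppose $\Lambda_j(t)$ were almost surely a function of the paths of the genes other than $l$. By Fubini's theorem, it would agree on $w_0w$ and $w_0w'$ for almost all choices of jump times that coincide on those genes. By continuity it would agree for all such choices. The two limits would then be equal, contrary to the hypothesis. □

### Proof of Lemma 2

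We use interpolation by repetition, a standard device in counting complexity (see Dyer and Greenhill 2000).

Suppose a word with probes has $D\not\equiv0$. Replace one probe of $k$ by multiplication by $\varphi(v_k)$. Then
$$D=\sum_{x,y}c_{xy}\varphi(x)\varphi(y),$$
where $x,y$ range over the finitely many values of $v_k$. The coefficients $c_{xy}=c_{yx}$ are polynomials in the remaining indeterminates and are not all zero.

The word $(k^+k^-)^r$ realizes $\varphi(x)=(1+\theta_k(x+c))^r$, where the constant $c$ comes from the linear part of (1). The polynomials $(1+\theta_k(x+c))(1+\theta_k(y+c))$ are distinct for distinct unordered pairs $x,y$. By the Vandermonde determinant, $D\not\equiv0$ for some $r$. Repeat this for each probe. □

### Some identities

Consider molecules with total counts $s$ under the reference law. For molecules $x,y$, put
$$\varepsilon_x=\mathbf 1\{x\text{ is in cell }1\}-p,\qquad B_{xy}=\mathbf 1\{x,y\text{ share a cell}\}-p.$$
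For a function $h$, let $g(s)=Eh(z^1)$ and $\nabla_ag(s)=g(s)-g(s-e_a)$. Conditioning on one molecule at a time gives, for distinct molecules $x_1,\dots,x_r$ of genes $a_1,\dots,a_r$,
$$E[h(z^1)\varepsilon_{x_1}\cdots\varepsilon_{x_r}]=q^r\nabla_{a_1}\cdots\nabla_{a_r}g(s).\tag{3}$$
Each difference of $g$ is a positive multiple of a binomial average of the same difference of $h$. Binomial averaging is triangular with positive diagonal, so one vanishes identically if and only if the other does.

Direct calculation also gives
$$E[B_{xy}\mid\text{cell of }x,\ \varepsilon_y]=\varepsilon_x\varepsilon_y/q,\qquad\varepsilon_x^2=pq+(1-2p)\varepsilon_x.\tag{4}$$
In an expectation against a function of the $\varepsilon$'s, we may thus replace $B_{xy}$ by $\varepsilon_x\varepsilon_y/q$. We may do so for two distinct pairs at once, because each has a molecule outside the other. Taking $h=h_k$ and using symmetry in the cells, we get for a pair of type $ab$
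$$E[v_kB_{xy}]=q\nabla_a\nabla_bg(s).\tag{5}$$
For each nonlinear $k$, fix a type $ab$ and counts $s$ supported on $N_k$ for which (5) is nonzero. Call these the *test type* and *test counts* of $k$. The test type is admissible.

For a sequence $G(1),G(2),\dots$, define
$$(\mathcal TG)(r)=2pG(r)+2(1-2p)\nabla G(r)+(r-2)q\nabla^2G(r),\qquad r\ge2,$$
with the last term absent at $r=2$. The coefficient of $G(r)$ is $rq\ne0$. Hence the solutions of $\mathcal TG=0$ are the multiples of one sequence $L$ with $L(1)=1$. We find $L(2)=(n-2)/(n-1)$. For $n=2$, the sequence begins $1,0,-\frac13,-\frac13$. So for every $n\ge2$:

* (L1) for some $r^*\ge2$, both $L(r^*)$ and $\nabla L(r^*)$ are nonzero;
* (L2) $L$ has two consecutive nonzero terms.

### Proof of Lemma 3

Set $\theta=0$, $h=h_k$ and $v=v_k$. For distinct types $\tau,\tau'$, start from $\tau$, add molecules up to counts $s$, probe $k$, and remove molecules until $\tau'$ remains. Then $EB=EB'=E[BB']=0$, so
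$$D=tE[vBB']+t^2\big(Ev\,E[vBB']-E[vB]\,E[vB']\big).$$
This is nonzero if $E[vBB']\ne0$ or $E[vB]E[vB']\ne0$. Write $\tau\sim\tau'$ if one of these holds for some $s$. This relation is symmetric, since the two pairs have the joint law of independent uniform choices among the molecules present at the probe.

Let $m\ne c$ and suppose $G=\nabla_m\nabla_cg\not\equiv0$. We claim that $\sim$ connects $mm$, $mc$ and $cc$.

For the types $mm$ and $cc$, (3) and (4) give $E[vBB']=q^2\nabla_m\nabla_cG$. For $mm$ and $mc$, the pairs overlap with probability $2/s_m$, and we get
$$E[vBB']=\frac2{s_m}\,q\big(pG+(1-2p)\nabla_mG\big)+\frac{s_m-2}{s_m}\,q^2\nabla_m^2G=\frac q{s_m}\mathcal TG,$$
where $\mathcal T$ acts on $s_m$.

If $mm\sim mc$ and $cc\sim mc$, the claim holds. Otherwise we may suppose $mm\not\sim mc$. Then $\mathcal TG=0$ and $G\,\nabla_m^2g=0$ whenever $s_m\ge2$ and $s_c\ge1$. Fix the other counts so that $G\not\equiv0$. We obtain $G=L(s_m)K(s_c)$ with $K\not\equiv0$.

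The sequence $K$ cannot have two consecutive nonzero terms. If it did, then at $s_m=r^*$ the function $\nabla_m^2g$ would vanish at both of them. But the difference of these two values is $\nabla L(r^*)K(s_c)\ne0$.

Thus $K$ is not constant. So $\nabla_m\nabla_cG\not\equiv0$ and $mm\sim cc$. By (L2), $K$ is also not a multiple of $L$, so $cc\sim mc$. This proves the claim.

Now join $m,c\in N_k$ when $\nabla_m\nabla_cg\not\equiv0$. By the claim, the admissible types within one connected component are connected by $\sim$. The function $g$ is a sum of functions of the separate components, and each component contains a type $ab$ with $\nabla_a\nabla_bg\not\equiv0$. For two different components, the counts can be chosen separately so that (5) is nonzero for both types. These two types are then related by $\sim$. □

### An auxiliary lemma

The next two proofs use the following experiment. Take molecules with counts $s'$. Independently and uniformly, choose a subcollection with counts $s\le s'$ and a pair of type $\tau$. Let $B_\tau$ be the centered bit of this pair. Choose two further independent uniform cells $\sigma,\sigma'$, and put $B_*=\mathbf 1\{\sigma=\sigma'\}-p$.

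Let $F$ be $f_k$ evaluated on the part of the subcollection in cell $\sigma$. Let $F'$ be $f_k$ evaluated on all molecules in cell $\sigma'$. Note that $B_*$ is independent of $(B_\tau,F)$, and also of $(B_\tau,F')$.

**Lemma 6.** *Let $m\in I_k$. We can choose $s,s',\tau$ so that $A=E[B_\tau B_*FF']\ne0$. If $m\notin N_k$, the choice uses only gene $m$. If $m\in N_k$, it uses only genes in $N_k$, and $\tau$ is admissible for $k$.*

*Proof.* Adding a constant to $f=f_k$ does not change $A$, so assume $f(0)=0$.

First suppose that $m\in N_k$ and $f(e_a)=0$ for all $a\in N_k$. Choose a minimal $\alpha$ supported on $N_k$ with $f(\alpha)\ne0$. Take $s=s'=\alpha$ and any $\tau=ab$ with $e_a+e_b\le\alpha$. Minimality makes $\tau$ admissible. Moreover, $FF'$ vanishes unless all molecules lie in the cell $\sigma=\sigma'$. On that event $B_\tau B_*FF'=q^2f(\alpha)^2$, so $A>0$.

In the remaining cases there is a permitted gene $a$ with $f(e_a)\ne0$. Use only this gene, and rescale so that $f(e_a)=1$. Put $g(r)=Ef(z^1)$ for $r$ molecules, and $G=\nabla g$.

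Take $s=e_a$ and $s'=re_a$, and let $x$ be the molecule in the subcollection. By symmetry set $\sigma'=1$. Averaging over $\sigma$ and using (3) and (4),
$$A=pE[B_\tau\varepsilon_xF']=\frac{pq}{r}(\mathcal TG)(r).$$
We are done unless $G=pL$. In that case $f(2e_a)=(n-2)/(n-1)$, and if $n=2$, then $f(3e_a)=-1/3$.

For this last case take $s=s'$. Then $A=pE[B_\tau V]$, where $V$ is the variance of the $n$ numbers $f(z^i)$.

* If $n\ge3$, use two molecules. Then $V=p(1-2p)^2/q$ when they share a cell, and $V=2p(1-2p)$ otherwise. These values differ.
* If $n=2$, use three molecules. Then $V=1/36$ when all share a cell, and $V=1/4$ otherwise. The former event is correlated with $B_\tau$.

In both cases $A\ne0$. □

### Proof of Lemma 4

Take $s,s',\tau$ from Lemma 6. By Lemma 3 it suffices to show $\tau\Rightarrow kk$. Set $\theta_c=0$ for $c\ne k$.

Start from $\tau$ and add molecules up to $s'$. Apply $k^+$, remove molecules down to $s$, and apply $k^+$ again. Then remove everything except the two molecules of $k$. The weight is $(1+\theta_kF)(1+\theta_kF')$, and $B=B_\tau$, $B'=B_*$. The independence noted before Lemma 6 gives $E[WBB']=\theta_k^2A$ and $E[WB']=O(\theta_k^2)$. Also $E[WB]=O(\theta_k)$. Hence $D=\theta_k^2A+O(\theta_k^3)\not\equiv0$. □

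### Proof of Lemma 5

The idea is explaining away (Pearl 1988). We mix the input pair with a new pair produced under the influence of $m$, and observe the mixture downstream.

Choose a shortest path $k=k_0\to\dots\to k_r$ with $k_r\in N_o$ for some gene $o$, and use induction on $r\ge0$. Take $s,s',\tau$ from Lemma 6, and let $U$ be the support of $s'$. By Lemma 3 it suffices to prove either $kk\Rightarrow\tau$, or $kk\Rightarrow aa$ for some $a\in U$. The latter holds in each of these cases:

* $a\in\{k_1,\dots,k_r,o\}$, by Lemma 4;
* $a\in N_o$, by Lemmas 3 and 4;
* $a$ regulates some $k_i$ with $i\ge1$, by Lemma 4 and induction.

Assume that no $a\in U$ is of these kinds. Also $k\notin U$, since $k$ does not regulate itself.

*A word that reads the bit of $k$.* Compose the words of Lemma 4 along the path. Pass to the test type of $o$ by Lemma 3, and add molecules up to the test counts of $o$. Call the resulting word $\rho$, and let $v$ be the final value of $v_o$.

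Set $\theta_c=0$ off the path. At $\theta_k=0$, the map from the input pair measure of $\rho$ to the integrals of $W$ and $Wv$ is a product of matrices whose determinants are nonzero polynomials. This follows from Lemmas 3 and 4 and from (5). Fix positive values of $\theta_{k_1},\dots,\theta_{k_r}$ and of the probe parameters at which this map is invertible. The word $\rho$ uses no gene of $U$. At $\theta_k=0$, molecules of $U$ affect neither its weight nor $v$.

*The full word.* Start from type $kk$ and proceed as follows.

1. Add molecules of $U$ up to $s$ and apply $k^+$. Add more up to $s'$ and apply $k^+$ again.
2. Remove molecules of $U$ until a pair of type $\tau$ remains. Remove two of the four molecules of $k$.
3. Apply $\rho$, probe $o$ with parameter $t$, and remove everything except the pair of type $\tau$.

We consider four variants. Each of the two letters $k^+$ in step 1 is either left in place or moved to the very beginning, where its weight is constant.

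Let Cov refer to the weighted law without the last probe. Center $B$ and $B'$ under this law and expand (2) in $t$. If all three coefficients vanish, then
$$\operatorname{Cov}(v,B)\operatorname{Cov}(v,B')=0.$$
Both factors are rational functions of $\theta_k$. So it suffices to find a variant in which neither vanishes identically.

*The first factor.* Let $\theta_k=0$, and let $x,y$ be any two of the four molecules of $k$. Under the reference law, the bit of the pair that survives step 2 has conditional mean $B_{xy}/6$, given the cells of $x$ and $y$. By the invertibility above, the weighted conditional mean of $v$ given these cells is
$$c_0+c_1B_{xy},\qquad c_1\ne0.\tag{6}$$
Applying this to the input pair gives $\operatorname{Cov}(v,B)\ne0$ in every variant.

*The second factor.* The two letters $k^+$ in step 1 have weights $1+\theta_kF$ and $1+\theta_kF'$. Moving a letter to the beginning has the same effect on the weighted law as deleting its factor. The alternating sum of $\operatorname{Cov}(v,B')$ over the four variants is therefore
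$$\theta_k^2\operatorname{cum}(v,B',F,F')+O(\theta_k^3),$$
where the joint cumulant is taken under the weighted law at $\theta_k=0$. In particular, the effects of any letters $k^+$ inside $\rho$ cancel to this order.

Under that law, the molecules of $U$ are independent of everything else, and $B'=B_\tau$. Applying (6) to the two new molecules, we may replace $v$ by $c_1B_*$ in the cumulant. By symmetry in the cells, $B_*$ is still independent of $(B_\tau,F)$ and of $(B_\tau,F')$. The cumulant thus equals
$$c_1\operatorname{Var}(B_*)\big(E[B_\tau FF'\mid\sigma=\sigma']-E[B_\tau FF'\mid\sigma\ne\sigma']\big)=\frac{c_1\operatorname{Var}(B_*)A}{pq}.$$
Here the conditional expectations are the same under the weighted and reference laws, and the weighted variance is positive. By Lemma 6 this is nonzero. Hence $\operatorname{Cov}(v,B')\not\equiv0$ in some variant, and $kk\Rightarrow\tau$. □

### Proof of Theorem 2

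For each edge $l\to j$ of $G^*$, we find words as in Lemma 1 for which $M(wj^+)M(w')-M(w'j^+)M(w)$ is a nonzero polynomial in $\theta$. Multiplying these polynomials, substituting $\theta_k=1/\beta_k$ and clearing denominators then gives $P$.

If $j$ is affine, take $w=l^+$ and let $w'$ be empty.

Now let $j$ observe $C$, and let $l\in C^+\setminus\{j\}$. Call a type *internal* if it is $aa$ with $a\in C$, or is admissible for an observer of $C$. By Lemmas 2–5, any internal type can be turned into any other by a word without probes whose determinant is a nonzero polynomial.

Let $\omega$ be a word that starts from the test type of $j$ and adds molecules up to its test counts. The total weights of $\omega$ and $\omega j^+$ are linearly independent functionals of the input pair measure. Indeed, this follows from (5) when $\theta_c=0$ for $c\ne j$.

It is therefore enough to find two words from empty cells that differ only in letters of $l$ and end in nonproportional measures of the same internal type. Proportionality is meant over the field of rational functions of $\theta$. We then append to both words a transfer to the test type of $j$, followed by $\omega$.

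Let $k$ observe $C$, with test type $ab$ and test counts $s$, and let $g$ correspond to $h_k$. Let $u_0$ add molecules up to $s$ and then remove molecules until type $ab$ remains. Let $u_1$ be the same word with $k^+k^-$ inserted at counts $s$. When $\theta_c=0$ for $c\ne k$, the weighted mean of the final bit is $0$ for $u_0$. For $u_1$, by (5), it is
$$\frac{\theta_k\,q\,\nabla_a\nabla_bg(s)}{1+\theta_kg(s)}\not\equiv0.\tag{7}$$
There are three cases.

1. Suppose $l$ observes $C$. Take $k=l$ and use $u_0$ and $u_1$.
2. Suppose $l\in I_k\setminus N_k$ for an observer $k$ of $C$. Use $u_1$ and $l^+u_1l^-$. The extra molecule adds $\theta_kp\mu_{kl}$ to the denominator of (7) and leaves the numerator unchanged.
3. Suppose $l\in C$. Take $k=j$, and append to $u_0$ and $u_1$ the same invertible transfer to type $ll$. The resulting measures are nonproportional, so at least one is not proportional to the reference measure. Call its word $u$. The word $u\,l^-l^-l^+l^+$ ends in a multiple of the reference measure, because no other gene is present during its last two productions. Use these two words.

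These cases exhaust $C^+$, so $G^*\subseteq G_n$ whenever $P(\beta)\ne0$. Theorem 1 gives the reverse inclusion when the genes start independently. □

## Reference

- Chu, T. (2004), "Limitations of Statistical Learning from Gene Expression Data", *Interface 2004: Computational Biology and Bioinformatics*.
- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**: 1147–1152.
- Danks, D., & Glymour, C. (2001), "Linearity Properties of Bayes Nets with Binary Variables", *Proceedings of UAI*.
- Didelez, V. (2008), "Graphical models for marked point processes based on local independence", *Journal of the Royal Statistical Society, Series B* **70**: 245–264.
- Dyer, M., & Greenhill, C. (2000), "The complexity of counting graph homomorphisms", *Random Structures and Algorithms* **17**: 260–289.
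- Fan, S., Gong, M., & Zhang, K. (2024), "On the Recoverability of Causal Relations from Temporally Aggregated I.I.D. Data", *Proceedings of ICML*, arXiv:2406.02191.
- Granger, C. (1969), "Investigating causal relations by econometric models and cross-spectral methods", *Econometrica* **37**: 424–438.
- Luo, G., Sun, B., & Zhang, K. (2026), "On the Recoverability of Causal Relations from Bulk Gene Expression Data", arXiv:2606.00568.
- Meek, C. (1995), "Strong completeness and faithfulness in Bayesian networks", *Proceedings of UAI*.
- Mogensen, S., & Hansen, N. (2020), "Markov equivalence of marginalized local independence graphs", *The Annals of Statistics* **48**: 539–559.
- Pearl, J. (1988), *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.
- Schweder, T. (1970), "Composable Markov processes", *Journal of Applied Probability* **7**: 400–410.
- Tian, J., & Pearl, J. (2002), "A general identification condition for causal effects", *Proceedings of AAAI*.
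- Zou, M., & Conzen, S. (2005), "A new dynamic Bayesian network (DBN) approach for identifying gene regulatory networks from time course microarray data", *Bioinformatics* **21**: 71–79.
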